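# Sharp detection boundaries for many overlapping dense subhypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test an Erdős–Rényi $m$-uniform hypergraph with $N$ vertices and unknown edge probability against one on which $K$ dense subhypergraphs are superposed at independent random positions. They may overlap and may differ in size and density. We assume that $m$ is fixed, $K$ is at most polynomial in $N$, the sizes lie between $N^c$ and $N^{1-c}$, and the densities are bounded away from one. The background must not be too sparse and must carry most of the edges. We prove a lower bound showing that the boundary attained by three tests, namely the scan, loose 2-path and tight 2-path tests that Yuan and Shang considered for $K=1$, cannot be improved. Below the scan threshold we also find the limiting risk in the critical window, provided each subhypergraph contributes negligibly on its own. Their exponent $(m+1)/4$ is optimal for sizes up to $\sqrt N$, where it matters only for large $K$. For larger sizes the correct exponent is $(2m-1)/4$, which for $m\ge3$ contradicts their lower bound.

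## 1. Introduction

Fix $m\ge2$ and write $x^{(m)}=\binom xm$ and $M=N^{(m)}$. The data are an $m$-uniform hypergraph on $[N]$, recorded as indicators $A_e$ of the $M$ possible edges. Let $\mathbb Q_q$ be the Erdős–Rényi law, under which the $A_e$ are independent $\mathrm{Bern}(q)$ variables.

The alternative law $\mathbb P$ is built as follows. Draw a background from $\mathbb Q_{p_0}$. For $i=1,\dots,K$, choose a uniformly random set $S_i$ of $n_i$ vertices, and add each edge $e\subset S_i$ with probability $\delta_i=(p_i-p_0)/(1-p_0)$. All choices are independent. We call $S_i$, with the edges it adds, the $i$th *community*. An edge lying in $S_i$ and in no other community is present with probability $p_i$. The problem is
$$H_0: A\sim\mathbb Q_q\text{ for some }q\in\mathcal C_0\qquad\text{vs.}\qquad H_1:A\sim\mathbb P. \tag{1}$$
A test $T$ has risk $\gamma_N(T)=\sup_{q\in\mathcal C_0}\mathbb Q_q(T=1)+\mathbb P(T=0)$. It is *asymptotically powerful* if the risk tends to 0 and *asymptotically powerless* if $\liminf\gamma_N(T)\ge1$.

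For $K=1$ and $m=2$, Arias-Castro and Verzelen [1] showed that a scan test and a degree variance test attain the detection boundary when $p_0$ is unknown. Yuan and Shang [15] studied $K=1$ and general $m$. They used two kinds of 2-paths: loose ones, whose edges share one vertex, and tight ones, whose edges share $m-1$ vertices. Their boundary is $(p_1-p_0)/\sqrt{p_0}\asymp(N/n_1^2)^{(m+1)/4}$, with the tight test covering $n_1=o(\sqrt N)$. For one community of such a size, however, the scan test succeeds first (see Section 4). This leaves open whether tight 2-paths are ever the best evidence available, and whether other statistics can improve the exponent.

We answer both questions for problem (1). For a constant $c>0$, assume
$$N^c\le n_i\le N^{1-c},\qquad 0<p_0<p_i\le1-c,\qquad K\le N^{1/c}, \tag{2}$$
$$\max_i\log\Big(1\vee\frac1{n_i^{m-1}p_0}\Big)=o(\log N), \tag{3}$$
$$\sum_i(p_i-p_0)\,n_i^{(m)}=o(p_0M). \tag{4}$$
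Condition (3) is the density condition of [15]. Condition (4) says that most edges come from the background.

Let $H_q(a)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}$, and put
$$\lambda_i=\frac{(p_i-p_0)^2}{p_0(1-p_0)},\qquad \nu_i=\frac{n_i^2}N,\qquad h=\max_i\frac{n_i^{(m)}H_{p_0}(p_i)}{n_i\log(N/n_i)}.$$
With $\kappa_j=1/(2\,j!\,(m-j)!^2)$, define
$$v_i=\big(\sqrt{\kappa_j}\,\lambda_i\nu_i^{m-j/2}\big)_{j=1}^{m-1},\qquad(\sigma_1,\dots,\sigma_{m-1})=\sum_{i=1}^Kv_i,\qquad\sigma^2=\sum_{j=1}^{m-1}\sigma_j^2 .$$
Thus $\sigma_j$ measures the signal in pairs of edges sharing $j$ vertices. Since $\nu^{m-j/2}\le\nu^{m-1/2}+\nu^{(m+1)/2}$, we have $\sigma\asymp\sigma_1+\sigma_{m-1}$. Table 1 summarizes the results.

| Regime | Optimal risk | Test |
|---|---|---|
| $\limsup h<1$, $\sigma_1+\sigma_{m-1}\to0$ | $\to1$ | none |
| $\limsup h<1$, $\sigma\to\sigma_*\in(0,\infty)$, $\max_i\lVert v_i\rVert\to0$ | $\to2\Phi(-\sigma_*/2)$ | weighted 2-path test |
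| $\sigma_1+\sigma_{m-1}\to\infty$ | $\to0$ | loose or tight 2-path test |
| $\liminf h>1$, $\sigma=O(1)$ | $\to0$ | scan test |

*Table 1. Problem (1) with unknown $p_0$, under (2)–(4). Here $\Phi$ is the standard normal distribution function.*

The 2-path signals of different communities add up, whereas the scan threshold depends only on the strongest community. For $m\ge3$ the loose and tight tests cannot replace each other. As a byproduct, we find that Theorem 4.1 of [15], in its January 2021 version, fails for every $m\ge3$. We do not treat $h\to1$, nor the exact risk when a single community contributes a fixed share of $\sigma$.

The main work is the lower bound. We add communities one at a time and correct the density at each step. This idea is taken from Brennan, Bresler and Nagaraj [3], who applied it to small cliques in graphs and summed total variation distances. We use a recursion for the Kullback–Leibler divergence instead, which preserves the exact constant. To reach the scan threshold we combine it with a truncation of the kind used in [1, 5, 15].

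Superpositions of Bernoulli graphs are an established model of overlapping communities [2, 14]. Graphs with many planted cliques of bounded size appear in [3, 4, 10]. Detection of several hidden submatrices or hypercliques is studied in [6, 7], where the statistical rates are those of the scan and the total sum. Exact limiting risks attained by signed subgraph counts are known for planted matchings [13] and random geometric graphs [11]. Low-degree thresholds are given in [9, 12], and a heterogeneous background is treated in [16].

## 2. Detection of many dense subhypergraphs with known $p_0$

Let $\mathcal C_0=\{p_0\}$. The hypergraphic total degree test (HTDT) rejects for large $W=\sum_eA_e$. Its signal is $\sigma_0=\sum_i\sqrt{\lambda_i\nu_i^m/m!}$.

**Theorem 2.1.** *Let (2) and (3) hold, and let $\limsup h<1$.*

*(I) If $\sigma_0=O(1)$, then $\inf_T\gamma_N(T)=2\Phi(-\sigma_0/2)+o(1)$, and HTDT attains this risk.*

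*(II) If $\sigma_0\to\infty$, then HTDT is asymptotically powerful.*

If $\liminf h>1$, the scan test of [15, Theorem 3.2] is asymptotically powerful, because further communities only add edges. So 2-paths are not needed when $p_0$ is known.

## 3. Detection of many dense subhypergraphs with unknown $p_0$

Now let $\mathcal C_0=[p_0/2,1-c/2]$ and $p=\mathbb P(A_e=1)$. By (4), $p\sim p_0$, so $p\in\mathcal C_0$ for large $N$. Write $D$ for the Kullback–Leibler divergence.

**Theorem 3.1.** *Let (2)–(4) hold, and let $\limsup h<1$. If $\sigma=O(1)$ and $\max_i\|v_i\|\to0$, then*
$$D(\mathbb P\,\|\,\mathbb Q_p)\le\Big(\frac12+o(1)\Big)\Big(\sigma^2+\sum_i\|v_i\|^2\Big)+O\big(e^{-N^{c/3}}\big). \tag{5}$$
*In particular, all tests are asymptotically powerless if $\sigma_1+\sigma_{m-1}\to0$.*

Condition (4) is mild in this range. Indeed,
$$\frac{p_i-p_0}{p_0}\Big(\frac{n_i}N\Big)^m\le\frac{\lambda_i\nu_i^{m-1/2}}{\sqrt N\,n_i^{m-1}(p_i-p_0)},$$
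so (4) follows from $\sigma=O(1)$ whenever $\min_in_i^{m-1}(p_i-p_0)\gg N^{-1/2}$.

To define the tests, let $\hat p=W/M$. Let $M_j\sim\kappa_jN^{2m-j}$ be the number of unordered pairs $\{e,f\}$ with $|e\cap f|=j$, and put
$$\mathcal T_j=\frac{\sum_{\{e,f\}:|e\cap f|=j}(A_e-\hat p)(A_f-\hat p)}{\sqrt{M_j}\,\hat p(1-\hat p)},\qquad1\le j\le m-1.$$
Up to a constant factor, $\mathcal T_{m-1}$ is the tight 2-path test (HT2-PT) of [15]. The statistic $\mathcal T_1$ is a version of their loose 2-path test (HL2-PT) that counts loose pairs only.

Let $W_U=\sum_{e\subset U}A_e$ and $\bar p=\hat p+\sqrt{\hat p\log N/M}$. The hypergraphic scan test (HST) rejects if some vertex set $U$ of size $t\ge\log N$ satisfies
$$W_U>t^{(m)}\bar p\qquad\text{and}\qquad t^{(m)}H_{\bar p}\big(W_U/t^{(m)}\big)\ge t\Big(\log\frac Nt+2\Big).$$

**Theorem 3.2.** *Let (2)–(4) hold.*

*(I) Suppose $\sigma_1+\sigma_{m-1}\to\infty$. For any $t_N\to\infty$ with $t_N=o(\sigma)$, the test that rejects when $\max(\mathcal T_1,\mathcal T_{m-1})>t_N$ is asymptotically powerful.*

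*(II) If $\sigma=O(1)$ and $\liminf h>1$, then HST is asymptotically powerful.*

By passing to subsequences, the optimal risk tends to zero whenever $\liminf h>1$. The next theorem describes the critical window. Let $\mathcal T=\sigma^{-1}\sum_j\sigma_j\mathcal T_j$.

**Theorem 3.3.** *Let (2)–(4) hold. Suppose $\limsup h<1$, $\max_i\|v_i\|\to0$ and $\sigma\to\sigma_*\in(0,\infty)$.*

*(I) Under $\mathbb Q_p$,*
$$\log\frac{d\mathbb P}{d\mathbb Q_p}=\sigma\mathcal T-\frac{\sigma^2}2+o_P(1).$$
*Moreover $\inf_T\gamma_N(T)\to2\Phi(-\sigma_*/2)$, and rejecting when $\mathcal T>\sigma/2$ attains this limit.*

*(II) If also $N^{m+1}p_0^2\to\infty$, the best test that rejects for large $\mathcal T_j$ has risk $2\Phi(-\sigma_j/2)+o(1)$.*

## 4. Detection of dense subhypergraphs of equal size

Suppose all communities have size $n$ and edge probability $p_1$, and drop the index $i$. The boundary $\sigma\asymp1$ becomes
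$$\frac{p_1-p_0}{\sqrt{p_0}}\asymp\frac1{\sqrt K}\times\begin{cases}(N/n^2)^{(m+1)/4},&n\le\sqrt N,\\ (N/n^2)^{(2m-1)/4},&n\ge\sqrt N.\end{cases}$$
The two exponents agree only for graphs. If $K=1$ and $n\le\sqrt N$, then $h=O(1)$ forces $\sigma\to0$ by Lemma 5.1(iii). This is why the first branch cannot be seen with one community.

**Example 4.1 (tight 2-paths are optimal).** Let $m=3$, $p_0=1/2$, $n\sim N^{1/4}$, $\lambda=1/N$ and $K\sim xN^2$ for a constant $x>0$. Then (2)–(4) hold, $h\to0$, $\sigma_1\to0$ and $\sigma_2\to x/2$. By Theorem 3.3, HT2-PT attains the optimal limiting risk $2\Phi(-x/4)$, while HL2-PT is asymptotically powerless. Their roles are exchanged if $n\sim N^{3/4}$, $\lambda=N^{-2}$ and $K\sim xN^{3/4}$.

**Example 4.2 (the exponent $(m+1)/4$ can be improved above $\sqrt N$).** Let $m\ge3$, $K=1$, $p_0=1/2$ and $n\sim N^a$ with $1-\frac1{2m}<a<1$. Take $\lambda=\nu^{-(m-1/2)}\log N$. Then
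$$\lambda\nu^{(m+1)/2}=\nu^{-(m-2)/2}\log N\to0,\qquad\lambda n^{m-1}=N^{m-1/2}n^{-m}\log N\to0.$$
So all hypotheses of [15, Theorem 4.1] hold, their $p_0'$ being our $p_0$. That theorem asserts that every test is powerless. But $\sigma_1\to\infty$, so the test of Theorem 3.2(I) is powerful. The test is permutation invariant, so this holds for every position of the community. The discrepancy arises in the last display of their proof, whose exponent is at least of order $\lambda\nu^{m-1/2}$ and need not vanish.

**Example 4.3 (condition (3) cannot be dropped).** For a small constant $a>0$, let $n\sim N^a$, $p_0=N^{-1-a}$, $\delta=n^{-m}$ and $K=n^{m(m+1)+1}$. Then (2) and (4) hold, $h=O(1/n)$, and $\sigma\le N^{-(m-1)/2+O(a)}\to0$.

Call a complete hypergraph on $m+1$ vertices a simplex. Each community independently adds one with probability at least $n^{-m(m+1)}$, so a simplex appears with probability tending to one. Under $\mathbb Q_q$ with $q\le3p_0$, the expected number of simplices is at most $(3Np_0)^{m+1}\to0$. Hence rejecting when a simplex is present and $\hat p\le2p_0$ is asymptotically powerful.

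## 5. Proofs

Throughout, $N$ is large and $C$ denotes constants depending only on $m$ and $c$. All $o(\cdot)$ terms are uniform in the indices and vertex sets involved. Put
$$\rho_i=\frac{n_i}N,\qquad r_i=\frac{n_i^{(m)}}M\le\rho_i^m,\qquad q_k=1-(1-p_0)\prod_{i\le k}(1-\delta_ir_i),\qquad\omega_k=\frac{1-q_k}{q_k}.$$
Then $q_0=p_0$, $q_K=p$ and $\lambda_i=\omega_0\delta_i^2$. Condition (4) gives $\sum_i\delta_ir_i=o(p_0)$, so $q_k\sim p_0$ and $\omega_k\sim\omega_0$. Condition (3) gives $Mp_0\ge N^{1-o(1)}$.

**Lemma 5.1.** *Assume (2). Let $0<q<a\le1-c/2$ and $\theta=\log\frac{a(1-q)}{q(1-a)}$.*

*(i) We have $\theta\le C\log\frac aq$, $\;H_q(a)\ge\frac12(a-q)\log\frac aq$, and $a\theta^2\le C(1\vee\theta)H_q(a)$.*

*(ii) If $q\sim p_0$ and $a-q\sim p_i-p_0$, then $H_q(a)\sim H_{p_0}(p_i)$.*

*(iii) If (3) holds and $h=O(1)$, then $p_i/p_0\le N^{o(1)}$ and $\lambda_in_i^{m-1}\le N^{o(1)}$.*

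*Proof.* The first bound in (i) follows from $\log\frac{1-q}{1-a}\le C(a-q)\le C\log\frac aq$. The second follows from $H_q(a)\ge\int_q^a\log(t/q)\,dt$ and concavity. Together with $(a-q)/a\ge\frac12(1\wedge\log\frac aq)$, they give the third.

Part (ii) follows from Taylor's formula
$$H_q(q+d)=d^2\int_0^1\frac{(1-s)\,ds}{(q+sd)(1-q-sd)}.$$

For (iii), we have $H_{p_0}(p_i)=O(\log N/n_i^{m-1})\le N^{o(1)}p_0$, so (i) gives $p_i/p_0\le N^{o(1)}$. By (i) again, $\lambda_i\le C(p_i/p_0)H_{p_0}(p_i)$. ∎

*Proof of Theorem 2.1.* We use Theorem 3.1, which is proved independently below.

Let $\sigma_0=O(1)$. Then $\sum_i\delta_ir_i/p_0\le C\sigma_0/\sqrt{Mp_0}\to0$, so (4) holds. Put $s_i=\sqrt{\lambda_i\nu_i^m}$. If $\nu_i\le1$, then $\|v_i\|\le Cs_i\sqrt{\lambda_i}$. Otherwise $\|v_i\|\le Cs_i^{2-1/m}\lambda_i^{1/(2m)}$. Since $\sum_is_i=O(1)$ and $\max_i\lambda_i\to0$, we get $\sigma\to0$.

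By Theorem 3.1 and Pinsker's inequality, we may replace $\mathbb P$ by $\mathbb Q_p$. The likelihood ratio of $\mathbb Q_p$ to $\mathbb Q_{p_0}$ is increasing in $W$, and $\sqrt M(p-p_0)/\sqrt{p_0(1-p_0)}\sim\sigma_0$. The binomial central limit theorem gives (I).

For (II), shrink all $\delta_i$ by a common factor until $\sigma_0$ equals a given constant $b$. This decreases $h$ and stochastically decreases $W$. So HTDT has risk at most $2\Phi(-b/2)+o(1)$, and $b$ is arbitrary. ∎

### The lower bound

Assume the hypotheses of (5). Fix $\epsilon\in(0,1/3)$ with $h\le1-3\epsilon$. Let $s_0\in(0,1/2)$ be a small constant, chosen in Lemma 5.4 in terms of $m,c,\epsilon$ only. Set $\eta=c\epsilon s_0/10$ and $\zeta=\exp(-N^{c/2})$. Define
$$\lambda_{ik}=\sqrt{\lambda_i\lambda_k}=\omega_0\delta_i\delta_k,\qquad\nu_{ik}=\frac{n_in_k}N,\qquad\ell_{ik}=N^{-\eta}\sqrt{n_in_k}.$$
By (2) and Lemma 5.1(iii),
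$$\nu_{ik}\le N^{\eta-c}\ell_{ik},\qquad\lambda_{ik}\ell_{ik}^{m-1}\to0,\qquad V_{ik}:=\langle v_i,v_k\rangle=\lambda_{ik}^2\sum_j\kappa_j\nu_{ik}^{2m-j}\to0. \tag{6}$$

For a fixed set $S$ of size $n_k$, call $S_i$ *far* from $S$ if $|S\cap S_i|\le\ell_{ik}$, and *near* otherwise. A union bound gives
$$\Pr(|S\cap S_i|\ge t)\le\binom{n_k}t\rho_i^t\le(e\nu_{ik}/t)^t. \tag{7}$$

In Lemmas 5.2 and 5.3, the indices $i,k$ and the set $S$ are fixed. We omit the subscript $ik$ and write $X_e=1\{e\subset S_i\}$.

**Lemma 5.2.** *If $0\le\alpha_e\le b\lambda$ for all $e\subset S$, where $b\le3$, then*
$$\mathbb E\Big[1_{\rm far}\prod_{e\subset S}(1+\alpha_eX_e)\Big]\le\exp\Big(r_i\sum_{e\subset S}\alpha_e+(b^2+o(1))V\Big).$$

*Proof.* Let $\pi_t$ be the probability that $t$ given vertices lie in $S_i$. Then $\pi_{t+t'}\le\pi_t\pi_{t'}$ and $\pi_t\le\rho_i^t$.

Expand the product over edge sets $F$ in $S$, and let $t(F)$ be the number of vertices covered by $F$. On the far event only sets with $t(F)\le\ell$ contribute. Splitting each $F$ into connected components bounds the expectation by
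$$\exp\Big(\sum_{F\text{ connected},\ t(F)\le\ell}\pi_{t(F)}\prod_{e\in F}\alpha_e\Big).$$
Single edges contribute $r_i\sum\alpha_e$. Sets of two edges contribute at most $b^2\lambda^2\sum_j\kappa_j(n_k\rho_i)^{2m-j}=b^2V$.

Encode a connected $F$ with $s\ge3$ edges as follows. Record two intersecting edges and list their vertices in increasing order. Go through the list. At each vertex, record all unrecorded edges containing it and append their new vertices to the list.

The list positions at which the last $s-2$ edges are recorded form a nondecreasing sequence in $[ms]$. There are at most $2^{(m+1)s}$ such sequences. Each of the other $m-1$ vertices of such an edge is either already listed, with at most $\ell$ choices, or new, with at most $n_k$ choices and a factor $\rho_i$. So sets with $s$ edges contribute at most
$$b^2V\,2^{(m+1)s}\big(b\lambda(\ell+\nu)^{m-1}\big)^{s-2}.$$
By (6), the sum over $s\ge3$ is $o(V)$. ∎

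For $J\subset[K]$, put
$$x_{i,e}(S_i)=\frac{\delta_i(1\{e\subset S_i\}-r_i)}{1-\delta_ir_i},\qquad u_e^J=\prod_{i\in J}\big(1-x_{i,e}(S_i)\big).$$
Given numbers $\tau_e\in[0,1]$, define
$$z_e=\tau_e\,\omega_k\,x_{k,e}(S),\qquad\Psi_J=\prod_e\big[1+z_e(1-u_e^J)\big].$$
The product runs over all $M$ edges, and $\Psi_\emptyset=1$. The next lemma bounds the effect of one more community, uniformly in the positions of the others.

**Lemma 5.3.** *Let $i\notin J$, and fix $(\tau_e)$ and $(S_j)_{j\in J}$ arbitrarily. Then $\Psi_J>0$, and the following hold.*

*(i) Averaging over $S_i$, we have $\mathbb E[1_{\rm far}\Psi_{J\cup\{i\}}]\le\big(1+(1+o(1))V\big)\Psi_J$.*

*(ii) For every value of $S_i$ such that $\tau_e=0$ for all $e\subset S\cap S_i$, we have $\Psi_{J\cup\{i\}}\le e^{\ell}\Psi_J$.*

*Proof.* We have $0\le u_e^J\le1+o(p_0)$. For $e\subset S$ we have $0\le z_e\le\omega_0\delta_k$. For $e\not\subset S$ we have $-(1+o(1))\omega_0\delta_kr_k\le z_e\le0$, and this lower bound is $o(1)$. So every factor of $\Psi_J$ is at least $1-o(1)$. Moreover,
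$$\frac{\Psi_{J\cup\{i\}}}{\Psi_J}=\prod_e\big[1+\beta_e(X_e-r_i)\big],\qquad\beta_e=\frac{z_eu_e^J\delta_i}{[1+z_e(1-u_e^J)](1-\delta_ir_i)},$$
where
$$0\le\beta_e\le(1+o(1))\lambda\quad(e\subset S),\qquad-2\lambda r_k\le\beta_e\le0\quad(e\not\subset S).$$

In case (ii), the factors with $e\subset S$ are at most 1. The others have product at most $\exp(2\lambda Mr_kr_i)\le\exp(2\lambda\nu^m)\le e^\ell$, by (6).

For (i), bound $1_{\rm far}\Psi_{J\cup\{i\}}/\Psi_J$ by $Ye^Z$, where
$$Y=1_{\rm far}\prod_{e\subset S}\frac{1+\alpha_eX_e}{1+\alpha_er_i},\qquad\alpha_e=\frac{\beta_e}{1-\beta_er_i},\qquad Z=\sum_{e\not\subset S}\beta_e(X_e-r_i).$$
Note that $\sum_{e\subset S}\alpha_e^2r_i^2\le C\lambda^2\nu^{m+1}/n_k=o(V)$ and $\lambda^2\nu^m\le\lambda^2+CV\to0$. Apply Lemma 5.2 to $\alpha_e$ and to $2\alpha_e+\alpha_e^2$, and use $\log(1+x)\ge x-x^2$. This gives
$$\mathbb EY-1\le(1+o(1))V,\qquad\mathbb EY^2-1\le C(\lambda^2\nu^m+V).$$

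The variable $Z$ is centered. Replacing one vertex of $S_i$ changes it by at most $2\lambda r_kn_i^{m-1}$. Exposing the vertices one at a time, the Azuma–Hoeffding bound gives $\mathbb Ee^{tZ}\le e^{t^2w/2}$ with
$$w=4\lambda^2r_k^2n_i^{2m-1}\le4\rho_k\lambda^2\nu^{2m-1}\le C\rho_kV.$$
Hence $0\le\mathbb Ee^Z-1\le Cw$ and $\mathbb E(e^Z-1)^2\le Cw$.

For $0<s<1$, the inequality $(Y-1)(e^Z-1)\le\frac s2(Y-1)^2+\frac1{2s}(e^Z-1)^2$ now yields
$$\mathbb EYe^Z-1\le(1-s)(\mathbb EY-1)+\frac s2(\mathbb EY^2-1)+\frac{Cw}s.$$
Take $s=\rho_k\log N\to0$. Then $w/s=o(V)$ and $s\lambda^2\nu^m=\lambda^2\nu^{m+1}\log N/n_i=o(V)$. This proves (i). ∎

Let $P_k$ be the law of the background together with the first $k$ communities, and let $Q_k=\mathbb Q_{q_k}$. Given $S_1,\dots,S_k$, the edges are independent under $P_k$, and
$$P_k(A_e=0\mid S_1,\dots,S_k)=(1-q_k)\,u_e^{[k]}. \tag{8}$$

Fix $k$. Adding the $k$th community on a set $S$ to a sample of $Q_{k-1}$ gives a law whose density with respect to $Q_k$ is
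$$L_S=\prod_eL_{S,e},\qquad L_{S,e}=1+x_{k,e}(S)\frac{A_e-q_k}{q_k}.$$
We truncate on the event
$$\Gamma_S=\Big\{\prod_{e\subset U}L_{S,e}\le\rho_k^{-(1-\epsilon)|U|}\ \text{ for all }U\subset S\text{ with }|U|>N^{-2\eta}n_k\Big\}.$$

**Lemma 5.4.** $P_k(A\notin\Gamma_{S_k})\le\zeta$.

*Proof.* Condition on $S_k=S$. Write $n=n_k$ and $\Lambda=\log(N/n)\ge c\log N$. Let $x$ be the common value of $x_{k,e}(S)$ for $e\subset S$. Put $a=q_k+(1-q_k)x$ and $H=H_{q_k}(a)$, and define $\theta$ as in Lemma 5.1 with $q=q_k$. Then $\log L_{S,e}=H+\theta(A_e-a)$ for $e\subset S$. Lemma 5.1 gives
$$n^{(m)}H\le(1-2\epsilon)n\Lambda,\qquad1\vee\theta=o(\log N).$$

For $0\le s\le1$, let $\phi(s)$ be the mean of $L_{S,e}^s$ when $A_e\sim\mathrm{Bern}(a)$. By Lemma 5.1(i),
$$\log\phi(s)\le sH+a(e^{s\theta}-1-s\theta)\le sH\big[1+Cs(1\vee\theta)e^{s\theta}\big]. \tag{9}$$
By (8), for $e\subset S$,
$$\mathbb E[L_{S,e}^s\mid S_1,\dots,S_k]=\phi(s)\big[1+z(1-u_e^{[k-1]})\big],\qquad z=\frac{(1-a)(e^{s\theta}-1)}{1+a(e^{s\theta}-1)}.$$
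Here $0\le z\le(1-a)(e^\theta-1)=\omega_kx$.

Let $\mathcal F$ be the event that $S_1,\dots,S_{k-1}$ are all far from $S$. Fix $U\subset S$ of size $t>N^{-2\eta}n$. Apply Lemma 5.3(i) repeatedly, with $z_e=z$ for $e\subset U$ and $z_e=0$ otherwise. Since $\sum_iV_{ik}\le\sigma\|v_k\|\to0$, we obtain
$$\mathbb E\Big[1_{\mathcal F}\prod_{e\subset U}L_{S,e}^s\Big]\le2\,\phi(s)^{t^{(m)}}.$$

Put $y=n/t$, so that $t^{(m)}H\le(1-2\epsilon)t\Lambda/y$. Choose
$$s=s_0\min\Big\{1,\frac{\log(ey)}{1\vee\theta}\Big\}.$$
The bracket in (9) is then at most $1+Cs_0(ey)^{s_0}\log(ey)$. We fix $s_0$ so small that this is at most $1+\epsilon y/2$ for all $y\ge1$. Hence $t^{(m)}\log\phi(s)\le(1-\frac32\epsilon)st\Lambda$. By Markov's inequality, the probability that $\mathcal F$ holds and $U$ violates $\Gamma_S$ is at most $2e^{-\epsilon st\Lambda/2}$.

We claim that $\epsilon s\Lambda/2\ge2\log(ey)$. If $s=s_0$, the left side is at least $5\eta\log N$, while $y\le N^{2\eta}$. Otherwise the claim follows from $1\vee\theta=o(\Lambda)$.

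There are at most $(ey)^t$ sets $U$ of size $t$. Using (6) and (7) to bound the probability of $\mathcal F^c$, we conclude that
$$P_k(A\notin\Gamma_{S_k})\le Ke^{-N^{c-\eta}}+\sum_{t>N^{c-2\eta}}2e^{-t}\le\zeta.\qquad∎$$

**Lemma 5.5.** *For every fixed set $S$ of size $n_k$,*
$$\mathbb E_{P_k}[L_S1_{\Gamma_S}]\le\prod_{i\le k}\big(1+(1+o(1))V_{ik}+\zeta\big).$$

*Proof.* If $S_i$ can be near $S$, then $\ell_{ik}<\min(n_i,n_k)$. This forces $N^{-2\eta}<n_i/n_k<N^{2\eta}$, and therefore
$$\ell_{ik}>N^{-2\eta}n_k,\qquad\nu_{ik}/\ell_{ik}\le N^{2\eta}\rho_k. \tag{10}$$

Consider the event that the set of near indices is exactly $J\subset[k]$, and put $U=\bigcup_{i\in J}(S\cap S_i)$. By (10), $U$ is either empty or one of the sets constrained by $\Gamma_S$. So
$$L_S1_{\Gamma_S}\le\prod_{i\in J}\rho_k^{-(1-\epsilon)|S\cap S_i|}\prod_{e\not\subset U}L_{S,e}.$$
By (8), the mean of the last product given $S_1,\dots,S_k$ is $\Psi_{[k]}$ with $\tau_e=1\{e\not\subset U\}$.

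Fix $(S_i)_{i\in J}$, which fixes $\tau$. Integrate out the far sets one at a time by Lemma 5.3(i). Each contributes a factor $1+(1+o(1))V_{ik}$. What remains is $\Psi_J$, which is at most $\prod_{i\in J}e^{\ell_{ik}}$ by Lemma 5.3(ii). By (7) and (10), integrating out a near set then contributes at most
$$\mathbb E\big[1_{\rm near}\,e^{\ell_{ik}}\rho_k^{-(1-\epsilon)|S\cap S_i|}\big]\le\sum_{t>\ell_{ik}}\big(e^2N^{2\eta}\rho_k^\epsilon\big)^t\le\zeta,$$
because $2\eta<c\epsilon$. Summing over $J$ gives the stated product. ∎

*Proof of Theorem 3.1.* Let $D_k=D(P_k\|Q_k)$, so that $D_0=0$. Consider the Markov kernel that adds the $k$th community and sends the result to an extra state if it lies outside $\Gamma_{S_k}$.

On hypergraphs, the image of $Q_{k-1}$ under this kernel is $\tilde LQ_k$, where
$$\tilde L=\binom N{n_k}^{-1}\sum_{|S|=n_k}L_S1_{\Gamma_S}.$$
Let $\mu$ be the image of $P_{k-1}$, restricted to hypergraphs. By Lemma 5.4, $R=P_k-\mu$ is a nonnegative measure of mass at most $\zeta$. The extra state contributes at least $-\zeta\log(1/\zeta)$ to the divergence between the two images. So the data processing inequality gives
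$$\sum_A\mu\log\frac\mu{\tilde LQ_k}\le D_{k-1}+\zeta\log\frac1\zeta.$$

At each hypergraph, the log-sum inequality gives
$$P_k\log\frac{P_k}{(\tilde L+\zeta)Q_k}\le\mu\log\frac\mu{\tilde LQ_k}+R\log\frac R{\zeta Q_k}.$$
The last term sums to at most $\zeta\log(1/\min_AQ_k(A))\le C\zeta M\log N$. By Jensen's inequality and Lemma 5.5,
$$D_k\le D_{k-1}+\log\big(\mathbb E_{P_k}\tilde L+\zeta\big)+N^C\zeta\le D_{k-1}+(1+o(1))\sum_{i\le k}\langle v_i,v_k\rangle+N^C\zeta.$$
Sum over $k$. Since $2\sum_k\sum_{i\le k}\langle v_i,v_k\rangle=\sigma^2+\sum_i\|v_i\|^2$, this proves (5).

The $v_i$ have nonnegative entries, so $\sum_i\|v_i\|^2\le\sigma^2$. Thus $\sigma\to0$ implies the hypotheses of (5), and Pinsker's inequality shows that all tests are asymptotically powerless. ∎

### The tests

Let $q$ denote the true edge probability, so that $q=p$ under $\mathbb P$. Put $\xi_e=(A_e-q)/\sqrt{q(1-q)}$ and $\bar\xi=M^{-1}\sum_e\xi_e$. Let $G_j$ be the $M\times M$ matrix with entries $M_j^{-1/2}1\{|e\cap f|=j\}$, and let $T_j=\frac12\xi^\top G_j\xi$. The row sums of $G_j$ are equal, so
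$$\operatorname{tr}G_j^2=2,\qquad\|G_j\|=\frac{2\sqrt{M_j}}M\le\frac C{\sqrt N},\qquad\mathcal T_j=\frac{q(1-q)}{\hat p(1-\hat p)}\big(T_j-\sqrt{M_j}\,\bar\xi^2\big). \tag{11}$$
Under $\mathbb Q_q$ the $T_j$ are centered and orthonormal, and $\mathbb E\bar\xi^2=1/M$. Hence $\mathcal T_j=T_j+o_P(1)$, uniformly in $q\in\mathcal C_0$.

We also need two bounds, the second of which follows from the first and (3):
$$\sum_i\lambda_i\rho_i^mn_i^{m-1}=\frac{\sigma_1}{\sqrt{\kappa_1N}},\qquad\frac1{p_0}\sum_i\lambda_i\rho_i^m\le\sigma N^{-1/2+o(1)}. \tag{12}$$

**Lemma 5.6.** *Let (2)–(4) hold. Under $\mathbb P$, for each $j$,*
$$\mathbb ET_j=(1+o(1))\sigma_j,\qquad\operatorname{Var}T_j\le C+o(\sigma^2),\qquad\mathcal T_j=T_j+o_P(1+\sigma).$$

*Proof.* By (8), for $e\ne f$,
$$\mathbb E\xi_e\xi_f=\omega_K\Big(\prod_i\big(1+\mathbb E[x_{i,e}(S_i)x_{i,f}(S_i)]\big)-1\Big).$$
The covariance of $1\{e\subset S_i\}$ and $1\{f\subset S_i\}$ is $(1+o(1))\rho_i^{2m-j}$ if $|e\cap f|=j\ge1$. It lies in $[-C\rho_i^{2m}/n_i,\,0]$ if $e$ and $f$ are disjoint. Since $\sum_i\delta_i^2r_i\to0$, we get
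$$\mathbb E\xi_e\xi_f\sim\sum_i\lambda_i\rho_i^{2m-j}\sim\frac{\sigma_j}{\sqrt{M_j}}\quad(j\ge1),\qquad-C\sum_i\frac{\lambda_i\rho_i^{2m}}{n_i}\le\mathbb E\xi_e\xi_f\le0\quad(j=0). \tag{13}$$
This gives the mean of $T_j$.

Put $B=1+\sigma/\sqrt N$. Summing absolute values along a row and using (12) gives $\|\operatorname{Cov}\xi\|\le CB$. So $\sqrt{M_j}\,\mathbb E\bar\xi^2\le CB/\sqrt N=o(1+\sigma)$. Also $\hat p/p\to1$ in probability, because the background has $(1+o_P(1))Mp_0$ edges and the communities add $o_P(Mp_0)$. By (11), the third claim therefore follows from the first two.

For the variance, apply the Efron–Stein inequality to the background indicators and the $K$ communities. Changing $A_e$ changes $T_j$ by $\pm(G_j\xi)_e/\sqrt{p(1-p)}$. So the background indicators contribute at most $C\,\mathbb E\|G_j\xi\|^2\le CB$.

Now fix $i$. Let $\Pi$ be the edge set added by community $i$, and let $A'$ be the hypergraph built without it. Write $\xi=\xi'+d$, where
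$$\xi'_e=\frac{A'_e-p}{\sqrt{p(1-p)}},\qquad d_e=\frac{(1-A_e')1\{e\in\Pi\}}{\sqrt{p(1-p)}}.$$
Given $A'$, the random part of $T_j$ is $d^\top G_j\xi'+\frac12d^\top G_jd$. We bound the conditional variance of each term.

By row sums, the covariance matrix of $(1\{e\in\Pi\})_e$ has norm at most $\delta_ir_i+C\delta_i^2\rho_i^mn_i^{m-1}$. So the linear term has conditional variance at most
$$C\big(\delta_ir_i/p_0+\lambda_i\rho_i^mn_i^{m-1}\big)\|G_j\xi'\|^2.$$
The computation (13), applied to $A'$, gives $\|\operatorname{Cov}\xi'\|\le CB$. Also $\|G_j\mathbb E\xi'\|^2\le CM\lambda_ir_i^2/N\le CB$. Hence $\mathbb E\|G_j\xi'\|^2\le CB$. By (4) and (12), the linear terms contribute at most $CB^2$ in total.

The quadratic term is a combination of indicators that a 2-path with overlap $j$ lies in $\Pi$. Its coefficients lie in $[0,\,C/(p_0\sqrt{M_j})]$. Vertex-disjoint 2-paths have nonpositive covariance. Classify the remaining pairs of 2-paths by whether they share zero, one or two edges. The conditional variance is then at most
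$$\frac C{M_jp_0^2}\Big(n_i^{4m-2j-1}\delta_i^4+n_i^{3m-2j}\delta_i^3+n_i^{2m-j}\delta_i^2\Big).$$
Since $j\ge1$, the middle term is at most the geometric mean of the other two. So the whole expression is at most $C\|v_i\|^2/n_i+C\lambda_i\rho_i^m/p_0$. By (12), its sum over $i$ is $o(\sigma^2)+o(\sigma)$. Adding the three contributions proves the variance bound. ∎

*Proof of Theorem 3.2 (I).* Under $H_0$, both statistics are $O_P(1)$ uniformly in $q$. Choose $j\in\{1,m-1\}$ with $\sigma_j\ge\sigma/C$. Under $H_1$, Lemma 5.6 and Chebyshev's inequality give $\mathcal T_j=(1+o_P(1))\sigma_j\gg t_N$. ∎

*Proof of Theorem 3.2 (II).* Under $\mathbb Q_q$, we have $\bar p\ge q$ with probability tending to one, uniformly in $q\in\mathcal C_0$. On that event $H_{\bar p}(a)\le H_q(a)$ for $a\ge\bar p$. By the Chernoff bound, the rejection probability is at most
$$o(1)+\sum_{t\ge\log N}\binom Nte^{-t(\log(N/t)+2)}\le o(1)+\sum_{t\ge\log N}e^{-t}\to0.$$

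Under $\mathbb P$, let $k$ attain the maximum defining $h$. Write $n=n_k$ and condition on $S_k$. Each edge in $S_k$ has the same mean $a$, and $a-p\sim p_k-p_0$ by (8).

For distinct edges in $S_k$, the covariance is $(1-\delta_k)^2$ times their covariance in the model without community $k$. By (13), it is nonpositive for disjoint edges and $O(p_0/\sqrt{M_j})$ for overlap $j$. Therefore
$$\operatorname{Var}\big(W_{S_k}/n^{(m)}\mid S_k\big)=O(p_k/n^m).$$
This is $o((p_k-p_0)^2)$. If $p_k\le2p_0$, use $\lambda_k\ge H_{p_0}(p_k)\ge n^{1-m}$. Otherwise use $n^mp_0\to\infty$.

Moreover $\bar p-p=O_P(\sqrt{p_0\log N/M})$, which is $o_P(\min\{p_0,\,p_k-p_0\})$. Lemma 5.1(ii) now gives
$$n^{(m)}H_{\bar p}\big(W_{S_k}/n^{(m)}\big)=(1+o_P(1))\,h\,n\log(N/n).$$
So the set $U=S_k$ triggers rejection with probability tending to one. ∎

**Lemma 5.7.** *Let $q=q(N)\in\mathcal C_0$, and let $b=b(N)\in\mathbb R^{m-1}$ be unit vectors with $g:=\max_j|b_j|M_j^{-1/2}=o(p_0)$. Then $\sum_jb_jT_j\Rightarrow N(0,1)$ under $\mathbb Q_q$.*

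*Proof.* We use de Jong's theorem [8, Theorem 2.1] in the following form. Let $T=\sum_{\{e,f\}}G_{ef}\xi_e\xi_f$ be an off-diagonal quadratic form of variance one in independent standardized variables. If $\max_e\sum_fG_{ef}^2\to0$ and $\mathbb ET^4\to3$, then $T\Rightarrow N(0,1)$.

Take $G=\sum_jb_jG_j$, so that $\sum_fG_{ef}^2=2/M$ for every $e$. Both $\mathbb E\xi_e^4$ and $(\mathbb E\xi_e^3)^2$ are at most $C/q$. The nonzero terms of $\mathbb ET^4$ come from four patterns of index pairs: one pair repeated four times, two doubled pairs, a triangle with one doubled side, and a 4-cycle. With $\bar G=\sum_j|b_j|G_j$, this gives
$$|\mathbb ET^4-3|\le C\Big(\frac1{q^2}\sum_{e,f}G_{ef}^4+\frac1q\sum_e\Big(\sum_fG_{ef}^2\Big)^2+\frac1q\sum_{e,f}G_{ef}^2(\bar G^2)_{ef}+\operatorname{tr}\bar G^4\Big).$$
By Cauchy–Schwarz, $(\bar G^2)_{ef}\le2/M$. By (11), $\operatorname{tr}\bar G^4\le C/N$. So the right side is at most $C(g^2/q^2+1/(Mq)+1/N)\to0$. ∎

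*Proof of Theorem 3.3.* Let $T=\sigma^{-1}\sum_j\sigma_jT_j$. By (12),
$$\frac{\sigma_j}{\sigma\sqrt{M_j}}\le\frac C\sigma\sum_i\lambda_i\rho_i^m=o(p_0).$$
So Lemma 5.7 shows that $T$ and $\mathcal T$ are asymptotically $N(0,1)$ along every sequence of null laws.

By Lemma 5.6, $\mathbb E_{\mathbb P}T\to\sigma_*$ and $\mathbb E_{\mathbb P}T^2=O(1)$. Since $\sum_i\|v_i\|^2\le\sqrt m\,\sigma\max_i\|v_i\|\to0$, Theorem 3.1 gives $D(\mathbb P\|\mathbb Q_p)\le\sigma_*^2/2+o(1)$.

Let $T^{[b]}$ be $T$ clipped to $[-b,b]$. Let $Z_b=\mathbb E_{\mathbb Q_p}e^{\sigma T^{[b]}}$, and let $\mathbb R_b$ have density $e^{\sigma T^{[b]}}/Z_b$ with respect to $\mathbb Q_p$. Then
$$D(\mathbb P\|\mathbb R_b)=D(\mathbb P\|\mathbb Q_p)-\sigma\,\mathbb E_{\mathbb P}T^{[b]}+\log Z_b.$$
Let $N\to\infty$ and then $b\to\infty$. We have $\mathbb E_{\mathbb P}|T-T^{[b]}|\le\mathbb E_{\mathbb P}T^2/b$, and $Z_b\to e^{\sigma_*^2/2}$ by the null central limit theorem. So the upper limit of the right side is at most $\sigma_*^2/2-\sigma_*^2+\sigma_*^2/2=0$.

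Pinsker's inequality and the tightness of $T$ now show that
$$\frac{d\mathbb P}{d\mathbb Q_p}-e^{\sigma T-\sigma^2/2}\to0$$
in $\mathbb Q_p$-probability. This is the expansion in (I). Consequently every test has risk at least
$$\mathbb E_{\mathbb Q_p}\min\Big\{1,\frac{d\mathbb P}{d\mathbb Q_p}\Big\}\to2\Phi(-\sigma_*/2).$$
By Le Cam's third lemma, $\mathcal T\Rightarrow N(\sigma_*,1)$ under $\mathbb P$. So rejecting when $\mathcal T>\sigma/2$ attains this limit.

For (II), the extra condition gives $M_j^{-1/2}=o(p_0)$ for all $j$, so Lemma 5.7 applies to every unit vector. Thus $(\mathcal T_1,\dots,\mathcal T_{m-1})$ is asymptotically standard normal under $H_0$. Le Cam's third lemma, applied along subsequences on which all $\sigma_j$ converge, gives $\mathcal T_j-\sigma_j\Rightarrow N(0,1)$ under $\mathbb P$. The stated risk follows. ∎

## References

[1] Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Ann. Statist.* 42, 940–969.

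[2] Bloznelis, M. and Leskelä, L. (2023). Clustering and percolation on superpositions of Bernoulli random graphs. *Random Structures Algorithms* 63.

[3] Brennan, M., Bresler, G. and Nagaraj, D. (2020). Phase transitions for detecting latent geometry in random graphs. arXiv:1910.14167.

[4] Bresler, G., Guo, C. and Polyanskiy, Y. (2023). Algorithmic decorrelation and planted clique in dependent random graphs: the case of extra triangles. arXiv:2305.09995.

[5] Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19, 2652–2688.

[6] Choi, I., Patil, P. and Rinaldo, A. (2026). On statistical-computational gaps in graph combinatorial testing problems. arXiv:2610.41995.

[7] Dadon, M., Huleihel, W. and Bendory, T. (2023). Detection and recovery of hidden submatrices. arXiv:2306.06643.

[8] de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75, 261–277.

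[9] Dhawan, A., Mao, C. and Wein, A. S. (2023). Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.

[10] Gong, S., Li, Z. and Xu, Q. (2025). Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv:2506.17527.

[11] Mao, C. and Wee, T. L. H. (2026). Optimal detection of geometry in random graphs and kernel matrices at critical thresholds. arXiv:2610.15272.

[12] Skeja, A., Gutiérrez Espinoza, D., Skerman, F. and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

[13] Wee, T. L. H. and Mao, C. (2025). Cluster expansion of the log-likelihood ratio: optimal detection of planted matchings. arXiv:2512.14567.

[14] Yang, J. and Leskovec, J. (2012). Community-affiliation graph model for overlapping network community detection. *Proc. IEEE ICDM*.

[15] Yuan, M. and Shang, Z. (2021). Sharp detection boundaries on testing dense subhypergraph. arXiv:2101.04584, version of January 2021.

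[16] Yuan, M. and Shang, Z. (2021). Heterogeneous dense subhypergraph detection. arXiv:2104.04047.
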